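\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\orth}{\mathbf{orth}}
\newcommand{\zz}{^{\top}}
\newcommand{\ff}{_{\mathrm{F}}}
\newcommand{\fs}{_{\mathrm{F}}^{2}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\Pj}[1]{\mathbf{P}_{#1}}
\newcommand{\Pv}[1]{\mathbf{P}^{\perp}_{#1}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\sumi}{\sum_{i=1}^{d}}
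\newcommand{\iid}{i=1,\dotsc,d}
\newcommand{\bmin}{\beta_{\min}}

\title{A Short Convergence Proof for Subspace Consensus\\
in Federated Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the global
convergence and the $O(1/N)$ worst-case complexity of FAPS, the federated
principal component analysis (PCA) algorithm of Wang, Liu, and Zhang. The
original analysis first confines the local subspaces to a neighborhood of the
global one, and then follows an augmented Lagrangian through three updates. We
let one merit function, the PCA reconstruction error plus a weighted consensus
error, provide both the confinement and the descent. The argument needs only two
elementary lemmas on a pair of orthogonal projections. It recovers the original
theorem in full, with its explicit parameter ranges, from weaker hypotheses: one
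of the two accuracy conditions on the local subproblems is dropped, and the
penalty threshold loses its factors depending on the number of clients and the
number of components. As a consequence, one local subspace iteration per round
is enough for convergence.

\medskip\noindent
\textbf{Keywords:} federated learning, principal component analysis, projection
splitting, subspace iteration, worst-case complexity
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a data set by the low-dimensional
subspace that fits it best. If the columns of $A\in\R^{n\times m}$ are the
samples and $p$ components are wanted, a basis of this subspace is found by
solving
\begin{equation}\label{eq:pca}
  \min_{Z\in\St}\quad -\frac12\tr\left(Z\zz AA\zz Z\right)
\end{equation}
over the Stiefel manifold $\St:=\{Z\in\R^{n\times p}\mid Z\zz Z=I_p\}$. A point
$Z\in\St$ is \emph{first-order stationary} for \eqref{eq:pca} when
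$(I_n-ZZ\zz)AA\zz Z=0$.

\subsection{Federated Setting}

Suppose that the samples are spread over $d$ clients, so that
$A=[A_1\;\dotsb\;A_d]$ and only client $i$ can read the block $A_i$. The clients
exchange messages with a center once per iteration. A bound on the number of
iterations is therefore also a bound on the number of communication rounds.

\subsection{Overview of Related Works}

The classical method for \eqref{eq:pca} is the simultaneous subspace iteration
(SSI), which multiplies the current basis by $AA\zz$ and orthonormalizes the
product \citep{Rutishauser1970}. For the federated setting, \citet{Wang2020}
propose FAPS, a relative of the alternating direction method of multipliers
(ADMM) in which the clients must agree on a subspace but not on its basis. Their
main result, Theorem~8 there and Corollary~\ref{cor:original} below, gives
convergence to stationary points at the rate $O(1/N)$.

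The only proof of this result that we know is the original one. It passes
through six lemmas, three corollaries, and a proposition. The lemmas lead to an
invariant neighborhood of consensus, for which the local solvers must both
decrease an objective and contract a residual. The remaining statements estimate
how the local, multiplier, and global updates change the augmented Lagrangian.
The progress of the global update is quoted from the analysis of subspace
iteration by \citet{Liu2013}. The extension to sparse PCA by \citet{Wang2021}
keeps both requirements on the local solvers. Augmented Lagrangian analyses also
exist for other ADMM schemes for federated PCA \citep{Nguyen2024,Xiu2026}, but
they do not cover FAPS.

Several of our ingredients are known. From \citet{Wang2020} we take the
observation that the local residual is a multiple of a quantity controlled by
principal angles, and the concluding summation. The identities
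\eqref{eq:blocks} belong to the classical theory of two projections
\citep[Section~I.4.6]{Kato1976}. Lemma~\ref{le:pair}(ii) is a two-sided variant
of the curvature lemma of \citet[Lemma~4.2]{Vu2013}. Lemma~\ref{le:ssi} takes
the place of the estimate quoted from \citet{Liu2013}, and we claim no novelty
for its positive semidefinite case. Confining iterates to a sublevel set is a
standard device; see \citet{Wang2026} for a recent use in eigenspace
computation. Everything we use is proved below.

\subsection{Our Contributions}

We analyze FAPS through the merit function
\begin{equation}\label{eq:merit}
  V:=\norm{A-ZZ\zz A}\fs
  +\frac12\sumi\left(\beta_i-\norm{A_i}_2^2\right)\norm{X_iX_i\zz-ZZ\zz}\fs,
\end{equation}
where $X_i$ and $\beta_i$ are the local basis and the penalty parameter of
client $i$. Three observations make the proof short.
\begin{enumerate}
\item[(1)] Adding the multiplier of FAPS to $A_iA_i\zz$ gives a matrix that
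commutes with $X_iX_i\zz$. Its contribution to each update is then of second
order, and we never have to compare two successive multipliers.
\item[(2)] On the initial sublevel set of $V$, all principal angles between
$X_i$ and $Z$ stay away from $\pi/2$. This replaces the separate construction of
an invariant neighborhood.
\item[(3)] If an SSI step with a symmetric matrix $Q$ changes the projection by
$D$, then $\tr(QD)=\tr(QD^2)$. This identity yields the progress of the global
update, even though its matrix may be indefinite.
\end{enumerate}
The proof does not use the residual contraction requirement. It also lowers the
penalty threshold and gives the complexity constant in closed form.

\subsection{Notations}

We write $\ip{F,G}=\tr(F\zz G)$, and $\norm{\cdot}\ff$ and $\norm{\cdot}_2$ are
the Frobenius and spectral norms. For symmetric matrices, $F\succeq G$ means
that $F-G$ is positive semidefinite, and $\lambda_{\min}$ is the smallest
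eigenvalue. By $Y\in\orth(F)$ we mean that the columns of $Y$ form an
orthonormal basis of the range of $F$. For $X,Y\in\St$, let $\Pj{X}:=XX\zz$,
$\Pv{X}:=I_n-\Pj{X}$, and
\begin{equation}\label{eq:tau}
  \tau(X,Y):=\frac12\norm{\Pj{X}-\Pj{Y}}\fs=p-\ip{\Pj{X},\Pj{Y}}.
\end{equation}
Finally, $a_i:=\norm{A_i}_2^2$, $\beta:=\sumi\beta_i$, and
$\bmin:=\min_i\beta_i$.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the
algorithm. Section~\ref{sec:convergence} states the convergence theorem and
derives the original result from it, and Section~\ref{sec:conclusions}
concludes. The complete proof of the theorem is in Appendix~A. Appendix~B treats
the case where SSI is the local solver.

\section{Projection Splitting Model}\label{sec:model}

\citet{Wang2020} give each client its own basis $X_i$ and rewrite
\eqref{eq:pca} as
\begin{equation*}
  \min_{X_i,\,Z\in\St}\quad-\frac12\sumi\tr\left(X_i\zz A_iA_i\zz X_i\right)
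  \quad\text{s.\,t.}\quad\Pj{X_i}=\Pj{Z},\quad\iid.
\end{equation*}
To the $i$-th constraint they attach a fixed penalty parameter $\beta_i>0$ and
the multiplier
\begin{equation}\label{eq:multiplier}
  \Lambda_i:=-\Pj{X_i}A_iA_i\zz\Pv{X_i}-\Pv{X_i}A_iA_i\zz\Pj{X_i}.
\end{equation}
In our analysis, $\Lambda_i$ appears only through the matrix
\begin{equation*}
  B_i:=A_iA_i\zz+\Lambda_i
  =\Pj{X_i}A_iA_i\zz\Pj{X_i}+\Pv{X_i}A_iA_i\zz\Pv{X_i}.
\end{equation*}
Since $0\preceq A_iA_i\zz\preceq a_iI_n$, the last expression shows that
\begin{equation}\label{eq:B}
  B_i\Pj{X_i}=\Pj{X_i}B_i\quad\text{and}\quad 0\preceq B_i\preceq a_iI_n.
\end{equation}
We denote by $\Lambda_i^{(k)}$, $B_i^{(k)}$, and $V^{(k)}$ the values of
$\Lambda_i$, $B_i$, and $V$ at the $k$-th iterate.

\section{Algorithm Description}\label{sec:algorithm}

\subsection{Subproblems for Local Variables}

At iteration $k$, client $i$ approximately minimizes over $\St$ the function
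\begin{equation*}
  h_i^{(k)}(X):=-\frac12\tr\left(X\zz H_i^{(k)}X\right)
  \quad\text{with}\quad
  H_i^{(k)}:=A_iA_i\zz+\Lambda_i^{(k)}+\beta_i\Pj{Z^{(k)}}.
\end{equation*}
For given constants $c_1,c_1'>0$, the new point has to achieve the decrease
\begin{equation}\label{eq:decrease}
  h_i^{(k)}(X_i^{(k)})-h_i^{(k)}(X_i^{(k+1)})
  \geq\frac{c_1}{c_1'a_i+\beta_i}\norm{\Pv{X_i^{(k)}}H_i^{(k)}X_i^{(k)}}\fs.
\end{equation}
\citet{Wang2020} also demand, for some $\delta_i\in[0,1)$, the contraction
\begin{equation}\label{eq:contraction}
  \norm{\Pv{X_i^{(k+1)}}H_i^{(k)}X_i^{(k+1)}}\ff
  \leq\delta_i\norm{\Pv{X_i^{(k)}}H_i^{(k)}X_i^{(k)}}\ff.
\end{equation}

\subsection{Subproblem for Global Variable}

The center adds up the products that it receives from the clients and carries
out one SSI step,
\begin{equation}\label{eq:global}
  Z^{(k+1)}\in\orth\left(Q^{(k)}Z^{(k)}\right)
  \quad\text{with}\quad
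  Q^{(k)}:=\sumi\left(\beta_i\Pj{X_i^{(k+1)}}-\Lambda_i^{(k+1)}\right).
\end{equation}

\begin{remark}
The matrix $Q^{(k)}$ can be indefinite. For $d=1$, this happens whenever
$\Lambda_1^{(k+1)}\neq0$. Some care is then needed, because an SSI step with an
indefinite matrix may make no progress. For example, with
$Q=\operatorname{diag}(1,-1)$ it never changes the Rayleigh quotient of a unit
vector.
\end{remark}

\subsection{Complete Iteration}

We analyze the following scheme. It omits \eqref{eq:contraction}, so every run
of the original algorithm is also a run of this one.

\begin{algo}[FAPS]\label{alg:faps}
Start from $X_1^{(0)},\dotsc,X_d^{(0)},Z^{(0)}\in\St$, with $\Lambda_i^{(0)}$
given by \eqref{eq:multiplier}. For $k=0,1,2,\dotsc$, do the following.
\begin{enumerate}
\item[(1)] Each client $i$ picks any $X_i^{(k+1)}\in\St$ satisfying
\eqref{eq:decrease}.
\item[(2)] Each client $i$ obtains $\Lambda_i^{(k+1)}$ from
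\eqref{eq:multiplier}.
\item[(3)] The center computes $Z^{(k+1)}$ by \eqref{eq:global}.
\end{enumerate}
\end{algo}

\section{Convergence Analysis}\label{sec:convergence}

Our only requirement on the parameters is a lower bound on the penalties.

\begin{assumption}\label{asp:beta}
For $\iid$, the parameter $\beta_i>0$ satisfies
\begin{equation*}
  \beta_i\geq\max\left\{16\norm{A}\fs,\;c_1'a_i,\;\frac{24a_i}{c_1}\right\}.
\end{equation*}
\end{assumption}

The errors in consensus and stationarity at iteration $k$ are measured by
\begin{equation*}
  \dd_i^{(k)}:=\norm{\Pj{X_i^{(k)}}-\Pj{Z^{(k)}}}\ff
  \quad\text{and}\quad
  \varepsilon^{(k)}:=\norm{\Pv{Z^{(k)}}AA\zz Z^{(k)}}\fs
  +\frac1d\sumi\left(\dd_i^{(k)}\right)^2.
\end{equation*}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp:beta} hold, and run Algorithm~\ref{alg:faps} from a
point with
\begin{equation}\label{eq:initial}
  \sumi\beta_i\left(\dd_i^{(0)}\right)^2\leq\bmin.
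\end{equation}
Then every product $Q^{(k)}Z^{(k)}$ has rank $p$, so that \eqref{eq:global}
yields a point of $\St$. The sequence $\{Z^{(k)}\}$ has an accumulation point,
and all its accumulation points are first-order stationary for \eqref{eq:pca}.
Furthermore, for every $N\geq1$,
\begin{equation*}
  \min_{k=0,\dotsc,N-1}\varepsilon^{(k)}\leq\frac{C}{N}
  \quad\text{with}\quad
  C:=\frac{9\,(8\beta\bmin+1)}{\min\{1,c_1\}}.
\end{equation*}
\end{theorem}

The proof is given in Appendix~A. We now check that Theorem~\ref{thm:main}
contains the original result. That result assumes
$\beta_i\geq\omega_i\norm{A}\fs$ for sufficiently large $\omega_i$, and we state
it with the explicit $\omega_i$ from Appendix~B of \citet{Wang2020}.

\begin{corollary}[{\citealp[Theorem~8]{Wang2020}}]\label{cor:original}
Put $\rho:=\max_{i,j}\beta_i/\beta_j$ and
$\underline{\sigma}:=\sqrt{1-1/(2\rho d)}$. For $\iid$, suppose that
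$0\leq\delta_i<\underline{\sigma}/(2\sqrt{\rho d})$, that
$(\dd_i^{(0)})^2\leq1/(\rho d)$, and that $\beta_i\geq\omega_i\norm{A}\fs$,
where
\begin{equation*}
  \omega_i:=\max\left\{c_1',\;
  \frac{12\rho d\sqrt p}{c_1\underline{\sigma}^2},\;
  \frac{4\sqrt2\,(1+\sqrt{2\rho d})}{\underline{\sigma}-2\sqrt{\rho d}\,\delta_i},\;
  16\rho d\sqrt p,\;
  \frac{4(1+\sqrt{2\rho d})}{c_1\underline{\sigma}^2\rho d}\right\}.
\end{equation*}
Then the conclusions of Theorem~\ref{thm:main} hold for every run of
Algorithm~\ref{alg:faps} that satisfies \eqref{eq:contraction}.
\end{corollary}

\begin{proof}
With $x:=\rho d\geq1$, we have $x/\underline{\sigma}^2=2x^2/(2x-1)\geq2$. The
first, second, and fourth entries of the maximum thus give
$\omega_i\geq\max\{c_1',24/c_1,16\}$, and Assumption~\ref{asp:beta} follows from
$a_i\leq\norm{A}\fs$. Condition \eqref{eq:initial} holds because
$\beta_i\leq\rho\bmin$ for every $i$.
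\end{proof}

Once \eqref{eq:contraction} is gone, a client that uses SSI does not need any
accuracy test. The next result is proved in Appendix~B.

\begin{corollary}\label{cor:ssi}
Suppose that \eqref{eq:initial} holds and that
$\beta_i\geq\max\{16\norm{A}\fs,\,48a_i\}$ for $\iid$. Let each $X_i^{(k+1)}$ be
obtained from $X_i^{(k)}$ by one or more SSI steps with the matrix $H_i^{(k)}$.
Then all these steps remain in $\St$, condition \eqref{eq:decrease} holds with
$c_1=1/2$ and $c_1'=1$, and the conclusions of Theorem~\ref{thm:main} follow.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

The convergence theorem for FAPS follows from the descent of a single merit
function that contains no multipliers. This route also shows that the
contraction condition \eqref{eq:contraction} is unnecessary, as is the factor
$\rho d\sqrt p$ in the penalty threshold.

Like the original theorem, ours concerns stationary points and fixed, rather
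large penalties. The experiments of \citet{Wang2020} start from $\beta_i=0.15a_i$
and adjust it adaptively. Neither analysis explains the fast linear convergence
observed in that regime.

\section*{Appendix A. Proof of the Global Convergence}

We begin with two lemmas on an arbitrary pair $X,Y\in\St$. In both of them,
\begin{equation*}
  t:=\tau(X,Y),\quad D:=\Pj{Y}-\Pj{X},\quad
  U:=\Pj{X}\Pv{Y}\Pj{X},\quad W:=\Pv{X}\Pj{Y}\Pv{X}.
\end{equation*}
The matrices $U$ and $W$ are positive semidefinite, and both have trace $t$ by
\eqref{eq:tau}. Multiplying out gives
\begin{equation}\label{eq:blocks}
  \Pj{X}D\Pj{X}=-U,\quad \Pv{X}D\Pv{X}=W,\quad
  D^2=U+W=D+\Pj{X}\Pv{Y}+\Pv{Y}\Pj{X}.
\end{equation}

\begin{lemma}\label{le:pair}
The following estimates hold.
\begin{enumerate}
\item[(i)] $X\zz\Pj{Y}X\succeq(1-t)I_p$ and $\norm{\Pv{X}\Pj{Y}X}\fs\geq(1-t)t$.
\item[(ii)] If $B$ commutes with $\Pj{X}$ and $0\preceq B\preceq aI_n$, then
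$|\ip{B,D}|\leq at$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M:=X\zz\Pj{Y}X$. Then $I_p-M=X\zz UX$ is positive semidefinite with trace
$t$. Hence $M\succeq(1-t)I_p$ and
$\norm{\Pv{X}\Pj{Y}X}\fs=\ip{M,I_p-M}\geq(1-t)t$.

In (ii) we have $B=\Pj{X}B\Pj{X}+\Pv{X}B\Pv{X}$, so \eqref{eq:blocks} gives
$\ip{B,D}=\ip{B,W}-\ip{B,U}$. Both terms of this difference lie in $[0,at]$.
\end{proof}

\begin{lemma}\label{le:ssi}
If $Q$ is symmetric and $Y\in\orth(QX)$, then $\Pv{X}QX=DQX$ and
\begin{equation*}
  \ip{Q,D}=\ip{Q,D^2}\geq\left(\lambda_{\min}(X\zz QX)+\lambda_{\min}(Q)\right)t.
\end{equation*}
\end{lemma}

\begin{proof}
We have $\Pv{Y}QX=0$ and $D=\Pv{X}-\Pv{Y}$, which gives the first claim. By
\eqref{eq:blocks}, $\ip{Q,D^2-D}=2\tr(\Pv{Y}Q\Pj{X})=0$ and
$\ip{Q,D^2}=\ip{X\zz QX,X\zz UX}+\ip{Q,W}$. The inequality follows since
$X\zz UX$ and $W$ are positive semidefinite with trace $t$.
\end{proof}

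We now examine one iteration. The merit function \eqref{eq:merit} reads
\begin{equation*}
  V^{(k)}=\norm{\Pv{Z^{(k)}}A}\fs+\sumi(\beta_i-a_i)\,\tau(X_i^{(k)},Z^{(k)}).
\end{equation*}
Assumption~\ref{asp:beta} gives $a_i\leq\norm{A}\fs\leq\beta_i/16$. All terms of
$V^{(k)}$ are therefore nonnegative, and $\beta_i-a_i\geq\frac{15}{16}\bmin$.
Consequently,
\begin{equation}\label{eq:level}
  V^{(k)}\leq\frac{9}{16}\bmin
  \quad\Longrightarrow\quad
  \tau(X_i^{(k)},Z^{(k)})\leq\frac35,\quad\iid.
\end{equation}

\begin{proposition}\label{prop:descent}
Suppose that Assumption~\ref{asp:beta} holds, that
$V^{(k)}\leq\frac{9}{16}\bmin$, and that each $X_i^{(k+1)}\in\St$ satisfies
\eqref{eq:decrease}. Then $Q^{(k)}Z^{(k)}$ has rank $p$, and
\begin{equation}\label{eq:descent}
  V^{(k)}-V^{(k+1)}\geq\frac{\min\{1,c_1\}}{8}\,E^{(k)},
  \qquad
  \norm{\Pv{Z^{(k)}}AA\zz Z^{(k)}}\fs\leq16\beta E^{(k)},
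\end{equation}
where
$E^{(k)}:=\sumi\beta_i\bigl(\tau(X_i^{(k)},Z^{(k)})+\tau(Z^{(k)},Z^{(k+1)})\bigr)$.
\end{proposition}

\begin{proof}
We suppress the index $k$, mark the index $k+1$ by a plus sign, and set
\begin{gather*}
  t_i:=\tau(X_i,Z),\quad s_i:=\tau(X_i^+,Z),\quad t_i^+:=\tau(X_i^+,Z^+),\\
  r:=\tau(Z,Z^+),\quad\Delta:=\Pj{Z^+}-\Pj{Z},
\end{gather*}
where the quantities involving $Z^+$ are used only after the rank claim is
proved. By \eqref{eq:level}, $t_i\leq3/5$. Eliminating the multipliers, we have
\begin{equation}\label{eq:HQ}
  H_i=B_i+\beta_i\Pj{Z}
  \quad\text{and}\quad
  Q=AA\zz+\sumi K_i
  \quad\text{with}\quad K_i:=\beta_i\Pj{X_i^+}-B_i^+.
\end{equation}

\emph{Local step.} By \eqref{eq:B}, $\Pv{X_i}H_iX_i=\beta_i\Pv{X_i}\Pj{Z}X_i$.
We obtain
\begin{equation*}
  \frac25c_1\beta_it_i
  \leq\ip{H_i,\Pj{X_i^+}-\Pj{X_i}}
  \leq\beta_i(t_i-s_i)+2a_i(t_i+s_i).
\end{equation*}
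The left inequality comes from \eqref{eq:decrease}, $c_1'a_i\leq\beta_i$, and
Lemma~\ref{le:pair}(i). The right one comes from \eqref{eq:tau},
Lemma~\ref{le:pair}(ii), and the bound $\tau(X_i,X_i^+)\leq2(t_i+s_i)$ given by
the triangle inequality. Rearranging and using $a_i\leq c_1\beta_i/24$, we get
\begin{equation*}
  (\beta_i-2a_i)(t_i-s_i)\geq\left(\frac25c_1\beta_i-4a_i\right)t_i\geq0.
\end{equation*}
Hence $s_i\leq t_i$, and we may enlarge the factor $\beta_i-2a_i$ to
$\beta_i+a_i$. Subtracting $2a_it_i$ from both sides then yields
\begin{equation}\label{eq:local-gain}
  (\beta_i-a_i)t_i-(\beta_i+a_i)s_i
  \geq\left(\frac25c_1\beta_i-6a_i\right)t_i\geq\frac{c_1}{8}\beta_it_i.
\end{equation}

\emph{Global step.} From \eqref{eq:B} and \eqref{eq:HQ} we have
$Q\succeq\sumi\beta_i\Pj{X_i^+}-\frac{\beta}{16}I_n$. Thus
$\lambda_{\min}(Q)\geq-\beta/16$. Since $s_i\leq3/5$, Lemma~\ref{le:pair}(i)
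also gives $\lambda_{\min}(Z\zz QZ)\geq(\frac25-\frac1{16})\beta>0$. Therefore
$QZ$ has rank $p$, and Lemma~\ref{le:ssi} shows that
\begin{equation}\label{eq:global-gain}
  \ip{Q,\Delta}\geq\left(\frac25-\frac18\right)\beta r\geq\frac18\beta r.
\end{equation}

\emph{Descent.} For any $Y\in\St$, by \eqref{eq:tau} and
Lemma~\ref{le:pair}(ii), the number $\langle K_i,\Pj{X_i^+}-\Pj{Y}\rangle$ lies
between $(\beta_i-a_i)\tau(X_i^+,Y)$ and $(\beta_i+a_i)\tau(X_i^+,Y)$.
Subtracting the case $Y=Z^+$ from the case $Y=Z$ gives
$\ip{K_i,\Delta}\leq(\beta_i+a_i)s_i-(\beta_i-a_i)t_i^+$. As
$AA\zz=Q-\sumi K_i$, it follows that
\begin{align*}
  V-V^+&=\ip{AA\zz,\Delta}+\sumi(\beta_i-a_i)(t_i-t_i^+)\\
  &\geq\ip{Q,\Delta}+\sumi\bigl((\beta_i-a_i)t_i-(\beta_i+a_i)s_i\bigr).
\end{align*}
Inserting \eqref{eq:local-gain} and \eqref{eq:global-gain} proves the first
inequality in \eqref{eq:descent}.

\emph{Residual.} Let $D_i:=\Pj{Z}-\Pj{X_i^+}$. Since $K_i$ commutes with
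$\Pj{X_i^+}$, we have $(K_iD_i-D_iK_i)Z=(K_i\Pj{Z}-\Pj{Z}K_i)Z=\Pv{Z}K_iZ$.
Together with \eqref{eq:HQ} and Lemma~\ref{le:ssi}, this gives
\begin{equation*}
  \Pv{Z}AA\zz Z=\Delta QZ-\sumi(K_iD_i-D_iK_i)Z.
\end{equation*}
From $-a_iI_n\preceq K_i\preceq\beta_iI_n$ we get $\norm{K_i}_2\leq\beta_i$ and
$\norm{Q}_2\leq2\beta$. Hence
\begin{equation*}
  \norm{\Pv{Z}AA\zz Z}\ff
  \leq2\sumi\beta_i\left(\sqrt{2r}+\sqrt{2s_i}\right)
  \leq4\sumi\beta_i\sqrt{r+t_i}
  \leq4\sqrt{\beta E},
\end{equation*}
by $s_i\leq t_i$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:initial} and Assumption~\ref{asp:beta},
$V^{(0)}\leq\norm{A}\fs+\frac12\bmin\leq\frac9{16}\bmin$.
Proposition~\ref{prop:descent} carries this bound from each iterate to the next,
so it applies for every $k$. In particular, the rank claim holds. Since
$\sumi(\dd_i^{(k)})^2\leq2E^{(k)}/\bmin$ and $V^{(k)}\geq0$, summing
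\eqref{eq:descent} over $k$ gives
\begin{equation*}
  \sum_{k=0}^{\infty}\varepsilon^{(k)}
  \leq\left(16\beta+\frac{2}{\bmin}\right)\sum_{k=0}^{\infty}E^{(k)}
  \leq\left(16\beta+\frac{2}{\bmin}\right)\frac{8V^{(0)}}{\min\{1,c_1\}}
  \leq C.
\end{equation*}
The smallest of the first $N$ terms is thus at most $C/N$, and
$\varepsilon^{(k)}\to0$. Accumulation points of $\{Z^{(k)}\}$ exist because
$\St$ is compact, and by continuity each of them satisfies $\Pv{Z}AA\zz Z=0$.
\end{proof}

\section*{Appendix B. Proof of the Convergence with Local SSI}

\begin{proof}[Proof of Corollary~\ref{cor:ssi}]
Assumption~\ref{asp:beta} holds with $c_1=1/2$ and $c_1'=1$, and
$V^{(0)}\leq\frac9{16}\bmin$ as before. Suppose that
$V^{(k)}\leq\frac9{16}\bmin$, and write $H:=H_i^{(k)}$. By \eqref{eq:B},
$0\preceq H\preceq(a_i+\beta_i)I_n$. By \eqref{eq:level} and
Lemma~\ref{le:pair}(i), $(X_i^{(k)})\zz HX_i^{(k)}\succeq\frac25\beta_iI_p$.
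Hence $HX_i^{(k)}$ has rank $p$. So does $H^jX_i^{(k)}$ for every $j\geq1$,
because $H^j$ and $H$ have the same kernel. All the SSI steps therefore remain
in $\St$.

Consider one such step from $X$ to $Y$, and let $D:=\Pj{Y}-\Pj{X}$. By
Lemma~\ref{le:ssi} and $H^2\preceq(a_i+\beta_i)H$,
\begin{align*}
  \norm{\Pv{X}HX}\fs=\norm{DHX}\fs\leq\ip{H^2,D^2}
  &\leq(a_i+\beta_i)\ip{H,D^2}\\
  &=2(a_i+\beta_i)\left(h_i^{(k)}(X)-h_i^{(k)}(Y)\right).
\end{align*}
Thus the first step already achieves \eqref{eq:decrease}, and later steps do not
increase $h_i^{(k)}$. Proposition~\ref{prop:descent} now gives
$V^{(k+1)}\leq V^{(k)}$. By induction, \eqref{eq:decrease} holds for every $k$,
and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
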